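# Passage times in product-form Petri nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a live ergodic open $\Pi^3$-net with rational rates, the product form makes the mean time needed to *return* to a marking a computable rational number. We ask whether one can also compute the mean time needed to *go* from a marking to a finite set of markings. (1) We show that comparing this time with a rational threshold is undecidable. This holds for targets made of two markings, in one fixed live net with three layers, whose unbounded places are independent and geometric in the steady state. The exact comparison of hitting probabilities, transient probabilities and asymptotic variances is undecidable in the same net. (2) Mean passage times of live ergodic nets can nevertheless be approximated to any precision, so the threshold problem is $\Sigma^0_1$-complete. (3) For closed $\Pi^3$-nets with rates written in binary, the problem is PSPACE-complete, and approximation is already PSPACE-hard for live nets with two layers.

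## 1 Introduction

**Passage times in infinite-state stochastic systems.** The mean time until a failure, or until the end of a recovery, is the mean time that a Markov chain takes to enter a set of states. For Jackson networks, bounds are known on such times, for instance on the time to overflow [11]. For general models with counters, the picture is mostly negative.

- In probabilistic vector addition systems with upward-closed targets, reachability probabilities can be approximated. However, almost-sure reachability is undecidable, and the probabilities cannot be expressed uniformly in the theory of the reals [1].
- Decisiveness, on which these approximations rely, is undecidable for Petri nets with polynomial weights [6].
- For random walks that can test their coordinates for zero, even the stationary distribution is not computable [7].

These results do not apply to ergodic product-form nets. Such nets have constant rates and no zero test, every firing can be undone, and every reachable target is hit almost surely.

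**Product-form nets.** The $\Pi^2$-nets of [9] have a product-form invariant measure for structural reasons, but their reachability problem is PSPACE-complete even in the safe case [8]. This led Haddad, Mairesse and Nguyen to the layered subclass of closed $\Pi^3$-nets [8]. Bouyer, Haddad and Jugé [4] then introduced open $\Pi^3$-nets, which may have infinitely many markings. For live nets, they characterise the reachability set and ergodicity, and compute the normalising constant. By Kac's formula, this also yields mean return times.

The work [4] distinguishes transient measures from long-run measures, and treats the latter. To our knowledge, it has not been asked whether the layered structure also makes the former computable.

**Contributions.** We answer this question for passage times to finite sets.

- Our main result (Theorem 14) gives a fixed live ergodic open $\Pi^3$-net with three layers and rates 1 and 2, an integer $\kappa$, markings $m_n$ and two-element sets $F_n$. The mean passage time from $m_n$ to $F_n$ equals $\kappa\,8^n$ if a universal machine diverges on input $n$, and is larger otherwise. Similar statements hold for three other measures.
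- In live ergodic $\Pi^3$-nets with rational rates, mean passage times can be approximated to any precision. Undecidability thus concerns exact comparisons, and the threshold problem is $\Sigma^0_1$-complete.
- For closed nets with binary rates, the threshold problem is PSPACE-complete. Even very coarse approximation is PSPACE-hard for live nets with two layers and unit arc weights.

A live $\Pi^3$-net cannot be prevented from leaving a simulation, since it reaches every live marking allowed by its invariants. We therefore let it do so, and arrange that every faulty path is cancelled by another one.

Several ideas are borrowed. Making two copies of a machine indistinguishable after a wrong zero test is due to Jančar [12], and our crossed edges recall the graphs of Cai, Fürer and Immerman [5]. The cancellation is a reflection argument in the style of Karlin and McGregor [14]. Running a deterministic machine in both directions is classical, see [15]. Blocking a layer by depriving it of resources is used for non-live nets in the NP-hardness proof of [4].

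Section 2 recalls the model. Section 3 builds the net and describes its paths, and Section 4 derives the quantitative results. Proofs are given in the appendix.

## 2 Product-form Petri nets

**Notations.** Markings are vectors of $\mathbb N^P$, written as sums of places, and $\|m\|$ is the number of tokens of $m$. A transition $b\to b'$ is enabled at $m$ if $m\ge b$. It then leads to $m-b+b'$ at a constant positive rational rate.

This defines a continuous-time Markov chain $(X_t)$ on the reachability set $\mathcal R(m_0)$. We write $\mathbf Q$ for its generator, $\Lambda(m)=-\mathbf Q(m,m)$ for its exit rates, and $\pi$ for its steady-state distribution when it is ergodic. A *path* is a finite sequence $w=(u_0,\dots,u_l)$ of markings related by firings. Its probability is
$$\Pr(w)=\prod_{j=1}^l \frac{\mathbf Q(u_{j-1},u_j)}{\Lambda(u_{j-1})}.$$

**Definition 1 ($\Pi^3$-net [8, 4]).** In a *closed $\Pi^3$-net*, the places are partitioned into layers $P_1,\dots,P_N$.

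- Each place $p\in P_i$ has a *bag* $b_p$ and a *potential* $\mathsf{pot}(p)=\|b_p\|-1$. The bag is the sum of $p$ and of a multiset of places of maximal potential in $P_{i-1}$, where $P_0=\emptyset$.
- Each transition has the form $b_p\to b_q$, with $p\ne q$ in the same layer. The transitions of each layer form a strongly connected graph.

An *open $\Pi^3$-net* is obtained by deleting one place $p_{\mathsf{ext}}\in P_N$.

We call a net *balanced* if all places of layer $i$, including $p_{\mathsf{ext}}$ when $i=N$, have the same potential $\mathsf{POT}_i$. We use the following known results.

**Theorem 2 ([8, 4]).** *The reachability graph of a marked $\Pi^3$-net is strongly connected. Moreover:*

1. *Suppose that the net is balanced, that every layer is marked by $m_0$, and that each layer $i<N$ holds at least $\mathsf{POT}_{i+1}$ tokens. Then $m_0$ is live. The reachable markings are those with as many tokens as $m_0$ in each layer, layer $N$ being unconstrained if the net is open.*
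2. *If the net is closed, reachable markings have at most $(1+\max_p\mathsf{pot}(p))\,\|m_0\|$ tokens.*
3. *If the net is live and ergodic, each $\pi(m)$ is a computable rational number.*

We also recall the product-form criterion [8]. For $\mu\in\mathbb R_{>0}^P$, write $\mu^m=\prod_p\mu_p^{m(p)}$, and let a transition $b\to b'$ of rate $\lambda$ carry the flow $\lambda\mu^b$. If this flow is conserved at every bag, then $m\mapsto\mu^m$ is an invariant measure.

Let $F\subseteq\mathcal R(m_0)$ be finite and non-empty. The *passage time* $\tau_F$ is the first time at which $X_t\in F$. The *return time* $\rho_F$ is the first such time from the first jump onwards. In an ergodic net both have finite means, and Kac's formula reads
$$\sum_{m\in F}\pi(m)\,\Lambda(m)\,\mathbb E_m[\rho_F]=1. \tag{1}$$
In particular, the mean return time of a single marking $m$ is $1/(\pi(m)\Lambda(m))$.

**Definition 3 (Passage time problem).** Given an ergodic net with initial marking $m$, a finite non-empty set $F\subseteq\mathcal R(m)$ and a rational $\theta$, decide whether $\mathbb E_m[\tau_F]>\theta$.

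## 3 Qualitative analysis

We first encode a counter machine as the set of integer points of a polyhedron. We then build a live net whose top layer explores this set as long as the bottom layer stays still. Finally, we identify the paths that simulate the machine correctly.

### 3.1 Encoding a counter machine

Fix a $\Sigma^0_1$-complete set $\mathbf K\subseteq\mathbb N$. We use a deterministic machine with counters $0,\dots,d$, an initial location $s$ and a halting location $h\neq s$. No rule leaves $h$. Every other location $\ell$ has either one rule $(\ell,\mathsf{inc}_i,\ell')$, or two rules $(\ell,\mathsf{dec}_i,\ell')$ and $(\ell,\mathsf{zero}_i,\ell'')$. In every rule $i\ge1$, so counter $0$ is never modified.

Let $v_n=(1,n,0,\dots,0)$. By [16], we may choose the machine so that it halts from $(s,v_n)$ exactly when $n\in\mathbf K$. By saving the input and clearing the working counters, we may also assume that it then halts in $(h,v_n)$.

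Below, $\mathbf 1_i$ is the $i$-th unit vector, and $\sigma\in\{+,-\}$ is a *sign*.

**Definition 4 (Control graph).** The undirected graph $\Gamma$ has two unsigned vertices $a,a'$. For each sign $\sigma$, it has a vertex $\ell^\sigma$ for each location $\ell$, and vertices $\delta_1^\sigma,\dots,\delta_4^\sigma$ for each rule $\delta$. Each edge $e$ carries a set $\Phi(e)\subseteq(\mathbb Z/3\mathbb Z)^{d+1}$.

A rule $\delta$ from $\ell$ to $\ell'$ gives five edges for each sign, with the following sets.

| rule | $\ell^\sigma\delta_1^\sigma$ | $\delta_1^\sigma\delta_2^\sigma$ | $\delta_2^\sigma\delta_3^\sigma$ | $\delta_3^\sigma\delta_4^\sigma$ | $\delta_4^\sigma\ell'^\sigma$ |
|---|---|---|---|---|---|
| $\mathsf{inc}_i$ | $\{0\}$ | $\{0,\mathbf 1_i\}$ | $\{\mathbf 1_i,-\mathbf 1_i\}$ | $\{-\mathbf 1_i,0\}$ | $\{0\}$ |
| $\mathsf{dec}_i$ | $\{0\}$ | $\{0,-\mathbf 1_i\}$ | $\{-\mathbf 1_i,\mathbf 1_i\}$ | $\{\mathbf 1_i,0\}$ | $\{0\}$ |
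| $\mathsf{zero}_i$ | $\{0\}$ | $\{0,-\mathbf 1_0,-\mathbf 1_i\}$ | $\{-\mathbf 1_0\}$ | $\{0,-\mathbf 1_0,-\mathbf 1_i\}$ | $\{0\}$ |

A $\mathsf{zero}_i$ rule also gives two *crossed* edges $\delta_2^\sigma\delta_3^{-\sigma}$, with set $\{-\mathbf 1_i\}$. Finally, there are edges $h^\sigma a$, $aa'$ and $a's^\sigma$, with set $\{0\}$. We call $aa'$ the *hub*.

The set $C$ of *queues* consists of the vertices of $\Gamma$, two further queues $o^+,o^-$, and three queues $c_{i,1},c_{i,2},c_{i,3}$ for each counter $i$.

For $k\in\mathbb N^{d+1}$, the vector $\langle k\rangle\in\mathbb N^C$ is obtained by dealing, for each $i$, $k_i$ tokens cyclically to $c_{i,1},c_{i,2},c_{i,3}$, in this order. A valuation $v$ is represented by $\langle 3v\rangle$. For an edge $e=uu'$, we write $(e,k)$ for the vector $u+u'+\langle k\rangle$, and we set
$$Y=\{(e,k)\mid e\text{ is an edge of }\Gamma,\ k\in\mathbb N^{d+1},\ k\bmod 3\in\Phi(e)\}.$$
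Let $\iota$ be the involution of $C$ that changes all signs. It preserves $Y$.

**Lemma 5.** *There is a finite family $R$ of affine forms $r(z)=w_r\cdot z+r(0)$, with integer coefficients and $|w_r(q)|\le2$ for all $q\in C$, such that:*

- *$Y=\{z\in\mathbb N^C\mid r(z)\ge0\text{ for all }r\in R\}$;*
- *$\sum_{r\in R}w_r=0$;*
- *$R$ has an involution, also written $\iota$, such that $(\iota r)(\iota z)=r(z)$.*

### 3.2 The net

The open $\Pi^3$-net $\mathcal N$ has three layers.

- **Layer 1** has places $g^+,g^-,g^0$, each being its own bag. The transitions $g^\pm\to g^0$ and $g^0\to g^\pm$ have rate 1. This layer will hold one token, called the *guard*.
- **Layer 2** has one place for each $r\in R$, with bag $r+g^0$. There is a transition of rate 1 from each of these bags to every other one.
- **Layer 3** has the queues as places, with bags
$$b_q=q+\sum_{r\in R}(2+w_r(q))\,r,\qquad b_{\mathsf{ext}}=\sum_{r\in R}2\,r.$$

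We abbreviate $b_p\to b_q$ as $p\to q$. The transitions of layer 3 and their rates are
$$\mathsf{ext}\xrightarrow{1}h^\sigma\xrightarrow{2}o^\sigma\xrightarrow{2}s^\sigma\xrightarrow{2}\mathsf{ext}$$
for both signs, and $\mathsf{ext}\xrightarrow{1}q\xrightarrow{2}\mathsf{ext}$ for every other queue $q$.

The net is balanced, with potentials $0$, $1$ and $2|R|$. It has two commuting symmetries that preserve rates: $\iota$, which acts on layers 2 and 3, and $\omega$, which exchanges $g^+$ and $g^-$.

We identify $\mathsf{ext}$ with the zero vector of $\mathbb N^C$. The *star* of $y\in Y$ is the set $\{y+p\mid p\in C\cup\{\mathsf{ext}\}\}$. A vector $z$ lying in some star defines a marking of layers 2 and 3:
$$[z]=z+\sum_{r\in R}(2+r(z))\,r.$$
Note that $\iota[z]=[\iota z]$.

Let $x_n^\sigma=(aa',3v_n)+o^\sigma$. We will use the markings
$$m_n=[x_n^+]+g^+,\qquad m_n'=[(aa',3v_n)+s^+]+g^+$$
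and the sets
$$E_n=\{m_n,\ \iota\omega\, m_n\},\qquad F_n=\{\iota\, m_n,\ \omega\, m_n\},\qquad H_n=E_n\cup F_n.$$
Each of $\iota$ and $\omega$ exchanges $E_n$ and $F_n$.

**Proposition 6.** *All these markings are live and have the same reachability set, on which $\mathcal N$ is ergodic. For some integer $D$,*
$$\pi(m)=\frac1{3D}\prod_{q\in C}2^{-m(q)-1}.$$

The steady state of layer 3 is thus that of independent M/M/1 queues of load $1/2$. The machine shows only in the dynamics.

**Lemma 7.** *At $[z]+g^+$, the enabled transitions are $g^+\to g^0$ and the transitions $p\to q$ of layer 3 such that $z-p\in Y$. Firing such a transition $p\to q$ leads to $[z-p+q]+g^+$.*

We call this last firing a *step* from $z$ to $z-p+q$, with *remainder* $z-p$. Both vectors lie in the star of the remainder. As long as the guard has not moved, we identify $[z]+g^+$ with $z$.

For instance, no element of $Y$ marks $o^+$, so the only step from $m_n$ leads to $m_n'$. Hence $\Lambda(m_n)=3$.

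### 3.3 Honest paths

Two distinct elements of $Y$ are *adjacent* if their stars meet. The remainders of consecutive steps are equal or adjacent.

**Lemma 8.** *Distinct elements $(e,k)$ and $(e',k')$ of $Y$ are adjacent exactly in the following cases. Their stars then have a unique common vector.*

1. *$k=k'$ and $e,e'$ share a vertex. The common vector is $\langle k\rangle$ plus the three vertices.*
2. *$e=e'$ and $k-k'=\pm\mathbf 1_i$. The common vector is the larger of the two elements.*
3. *$e=e'$ is an edge $\delta_1^\sigma\delta_2^\sigma$ or $\delta_3^\sigma\delta_4^\sigma$ of a $\mathsf{zero}_i$ rule, and $\{k,k'\}=\{3v-\mathbf 1_0,\,3v-\mathbf 1_i\}$ for some $v$. The common vector is $(e,3v)$.*

**Example.** To go through a $\mathsf{zero}_i$ rule with valuation $v$, the net borrows a token from a counter, takes the middle edge, and gives the token back. Borrowing from counter $0$ preserves the sign, and borrowing from counter $i$ changes it. If $v_i=0$, only the first option exists. If $v_i>0$, the test is wrong and both options exist.

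**Definition 9 (Wire).** Let $\delta$ be a $\mathsf{zero}_i$ rule, let $v$ satisfy $v_0>0$ and $v_i>0$, and let $\sigma,\sigma'$ be signs. Put $j=0$ if $\sigma=\sigma'$, and $j=i$ otherwise. The associated *wire* consists of the three elements
$$(\delta_1^\sigma\delta_2^\sigma,\,3v-\mathbf 1_j),\qquad(\delta_2^\sigma\delta_3^{\sigma'},\,3v-\mathbf 1_j),\qquad(\delta_3^{\sigma'}\delta_4^{\sigma'},\,3v-\mathbf 1_j).$$
Its *ends* are the vectors $(\delta_1^\sigma\delta_2^\sigma,3v)$ and $(\delta_3^{\sigma'}\delta_4^{\sigma'},3v)$. The other vectors of its three stars are *interior*. A *crossing* is a sequence of steps from one end to the other, in either direction, whose intermediate vectors are all interior to the wire.

**Lemma 10.** *Let $z$ be interior to a wire $W$. Every star containing $z$ is the star of an element of $W$. Moreover, $z$ is not fixed by $\iota$, is not an end of any wire, and differs from $x_n^\pm$. No star contains both ends of $W$.*

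**Definition 11 (Fault).** A path $(u_0,\dots,u_l)$ starting at $m_n$ or $m_n'$ has a *fault* at index $j$ if

- (F1) the guard is in $g^0$ in $u_j$, or
- (F2) $u_j$ is fixed by $\iota$, or
- (F3) a crossing finishes at $u_j$.

A path without faults is *honest*.

**Proposition 12.** *There is an honest path of positive length from $m_n$ to $H_n$ if and only if $n\in\mathbf K$. Every such path ends at $m_n$.*

## 4 Quantitative analysis

### 4.1 Cancelling the faults

Faults are frequent, and after a move of the guard the net no longer follows the machine. However, faulty paths favour neither $E_n$ nor $F_n$.

**Proposition 13.** *Let $m\in\{m_n,m_n'\}$. The faulty paths from $m$ to $H_n$ can be grouped in pairs such that, in each pair:*

- *the two paths have the same length and, index by index, the same transition rates and exit rates;*
- *they visit $H_n$ at the same indices;*
- *one ends in $E_n$ and the other in $F_n$.*

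*Proof (sketch).* Consider the first fault. After (F1), apply $\omega$ to the rest of the path. After (F2), apply $\iota$. After (F3), move the crossing to the other wire that starts from the same end, and apply $\iota$ to the rest. ∎

### 4.2 Undecidability

Let $\eta_n$ be the total probability of the honest paths of positive length that start at $m_n$ and stop at their first return to $H_n$. By Proposition 12,
$$\eta_n>0\iff n\in\mathbf K.$$
Also $\eta_n\le2/3$, since the guard fires first with probability $1/3$. Let $\kappa=D\,2^{|C|+5}$.

**Theorem 14.** *In the live ergodic open $\Pi^3$-net $\mathcal N$, the following hold for every $n$.*

1. *The mean passage time from $m_n$ to $F_n$ is*
$$\mathbb E_{m_n}[\tau_{F_n}]=\frac{\kappa\,8^n}{1-\eta_n}.$$
2. *From $m_n'$, the probability of reaching $E_n$ before $F_n$ is $\frac12+\frac34\eta_n$.*
3. *For every $t>0$, the difference $\mathbb P_{m'_n}(X_t\in E_n)-\mathbb P_{m'_n}(X_t\in F_n)$ is positive if $n\in\mathbf K$, and zero otherwise.*
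4. *Let the reward $\chi$ be $1$ on $E_n$, $-1$ on $F_n$ and $0$ elsewhere. In the steady state,*
$$\lim_{T\to\infty}\frac1T\operatorname{Var}\int_0^T\chi(X_t)\,dt=\frac{4}{9\,\kappa\,8^n(1-\eta_n)}.$$

*Hence, for each of these four measures, comparison with a given rational number is undecidable in this fixed net.*

By (1), $\kappa\,8^n$ is the mean return time of $F_n$. So one cannot even decide whether going to $F_n$ takes longer on average than coming back to it.

The target has two elements because the guard has its own sign. If liveness is dropped, one marking suffices.

**Corollary 15.** *With the non-live initial marking $[x_n^+]$, the net $\mathcal N$ is ergodic. The mean passage time from $[x_n^+]$ to $[x_n^-]$ exceeds the mean return time of $[x_n^+]$ if and only if $n\in\mathbf K$.*

### 4.3 Approximating passage times

Enumerating paths gives lower bounds on a mean passage time. The steady-state distribution tells us when to stop.

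**Proposition 16.** *Given a live ergodic $\Pi^3$-net with initial marking $m$, a finite non-empty set $F\subseteq\mathcal R(m)$ and a rational $\varepsilon>0$, one can compute $\mathbb E_m[\tau_F]$ within $\varepsilon$.*

The strict inequality of Definition 3 is therefore semi-decidable. With Theorem 14, this gives the exact degree of the problem.

**Corollary 17.** *The passage time problem for live ergodic open $\Pi^3$-nets is $\Sigma^0_1$-complete.*

### 4.4 Closed nets

For live closed nets with two layers and unit arc weights, steady-state probabilities are computable in time polynomial in the size of the net and the number of tokens [8]. Passage times are much harder.

**Theorem 18.** *With numbers written in binary, the passage time problem for closed $\Pi^3$-nets is PSPACE-complete. For every fixed $\beta\in(0,1)$, it is PSPACE-hard to approximate $\mathbb E_m[\tau_F]$ within a factor $2^{L^\beta}$, where $L$ is the input length. Both lower bounds hold for live nets with two layers, unit arc weights, polynomially many tokens and a single target marking.*

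## 5 Conclusion

In live $\Pi^3$-nets, the layered structure controls the steady state but not the time taken to travel between markings. The passage time problem is PSPACE-complete for closed nets and undecidable for open ergodic ones, although approximation remains possible. Undecidability even affects a long-run quantity, the asymptotic variance.

Our reduction uses three layers and, for live markings, a target with two elements. We do not know whether the problem is decidable for live open nets with a single target marking, or with fewer layers. The case of one layer is that of open Jackson networks.

---

# Appendix

## A Proofs of Section 3

### A.1 The encoding and the net

**Proof of Lemma 5.** For $z\in\mathbb N^C$, let $\xi(z)\in\mathbb Z^J$ list the following numbers:

- $z(u)$ for each vertex $u$ of $\Gamma$;
- $z(o^+)$ and $z(o^-)$;
- $z(c_{i,1})-z(c_{i,2})$ and $z(c_{i,2})-z(c_{i,3})$ for each counter $i$.

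The three queues of counter $i$ are filled as in some $\langle k\rangle$ exactly when these two differences are $(0,0)$, $(1,0)$ or $(0,1)$. The three cases correspond to $k_i\equiv0,1,2\pmod 3$. Hence $Y=\{z\in\mathbb N^C\mid\xi(z)\in S\}$ for some $S\subseteq\{0,1\}^J$.

Among integer vectors, $S$ is defined by $0\le\xi_j\le1$ for all $j$, together with
$$1\le\sum_{j:\,\zeta_j=0}\xi_j+\sum_{j:\,\zeta_j=1}(1-\xi_j)\le|J|\qquad\text{for all }\zeta\in\{0,1\}^J\setminus S.$$
Each two-sided constraint gives two affine forms in $z$, with opposite linear parts. A queue occurs in at most two coordinates of $\xi$, so the linear coefficients lie between $-2$ and $2$.

Finally, for each form $r$ obtained in this way, add a new member $z\mapsto r(\iota z)$ to the family, and let $\iota$ exchange the two. The solution set is unchanged because $\iota Y=Y$, and the linear parts still sum to zero. ∎

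**Proof of Proposition 6.** The sum $\sum_r r(z)$ does not depend on $z$, and it is non-negative because $Y\neq\emptyset$. So all markings $[z]$ have the same number $B\ge2|R|$ of tokens in layer 2.

By Theorem 2(1), the markings considered are live. Their reachability set consists of all markings with one token in layer 1 and $B$ tokens in layer 2.

Take $\mu_q=1/2$ on $C$, and $\mu_p=1$ elsewhere. Every transition then carries flow 1. Each bag has as many incoming as outgoing transitions, so $\mu^m$ is invariant. Its total mass is $3D\,2^{|C|}$, where $D$ is the number of ways of placing $B$ tokens in layer 2. The chain is irreducible and has bounded rates, so it is ergodic with the stated distribution. ∎

**Proof of Lemma 7.** Since $g^0$ is empty, layer 2 is disabled, and the only enabled transition of layer 1 is $g^+\to g^0$.

For $p\in C\cup\{\mathsf{ext}\}$, we have $[z]\ge b_p$ if and only if $z\ge p$ and $2+r(z)\ge2+w_r\cdot p$ for all $r$. The latter condition is $r(z-p)\ge0$. Hence $[z]\ge b_p$ if and only if $z-p\in Y$. Finally, $[z]-b_p+b_q=[z-p+q]$ because the forms are affine. ∎

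### A.2 Stars and wires

**Proof of Lemma 8.** Suppose that $y+p=y'+q$, where $y=(e,k)$ and $y'=(e',k')$ are distinct. Then $q$ and $p$ are the positive and negative parts of $y-y'$, so the common vector is unique.

Both $y$ and $y'$ have exactly two tokens on vertices of $\Gamma$, and none in $o^\pm$. So either $p$ and $q$ are both vertices, which gives case 1, or each of them is a counter queue or $\mathsf{ext}$.

In the second situation $e=e'$. Since $k_i$ is the total content of the three queues of counter $i$, the non-zero vector $k-k'$ is either $\pm\mathbf 1_i$, which is case 2, or a difference of two distinct unit vectors. The latter requires two members of $\Phi(e)$ that differ in two coordinates. By Definition 4, these are $-\mathbf 1_0$ and $-\mathbf 1_i$, on an edge as in case 3.

Say $k\equiv-\mathbf 1_0$ and $k'\equiv-\mathbf 1_i$. Then $k-k'\equiv\mathbf 1_i-\mathbf 1_0\pmod3$, so $k-k'=\mathbf 1_i-\mathbf 1_0$. Thus $k+\mathbf 1_0=k'+\mathbf 1_i$ is of the form $3v$.

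Conversely, $\langle k+\mathbf 1_i\rangle-\langle k\rangle$ is always a single token, so in each case the stated vector lies in both stars. ∎

**Proof of Lemma 10.** We use the notation of Definition 9 and list the neighbours of the elements of $W$.

- *Case 1 of Lemma 8.* We look for edges that meet an edge of $W$ and allow the residue $-\mathbf 1_j$. The edges containing a location allow only $0$. Of the two middle edges at $\delta_2^\sigma$, exactly one allows $-\mathbf 1_j$, and the same holds at $\delta_3^{\sigma'}$. So these neighbours belong to $W$.
- *Cases 2 and 3.* The middle edge allows a single residue and gives no neighbour. On each of the other two edges $e$, the neighbours are $(e,3v)$ and $(e,3v-\mathbf 1_{j'})$, where $\{j,j'\}=\{0,i\}$. For both, the common vector is the end $(e,3v)$.

Thus the stars of $W$ meet other stars only at the ends, which is the first claim.

An end lies in its own star, and it belongs to no wire because its residue is $0$. The vectors $x_n^\pm$ lie in the star of $(aa',3v_n)$. By the first claim, none of these vectors is interior.

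Each edge of $W$ has two signed vertices that are not exchanged by $\iota$. An $\iota$-fixed vector containing both would mark four vertices, whereas a vector of a star marks at most three.

Finally, the difference of the two ends has $\ell^1$-norm 4, while the difference of two vectors of one star has norm at most 2. ∎

### A.3 Honest paths

Let $Y'$ consist of the elements of $Y$ that are neither on the hub nor in a wire. For a configuration $(\ell,v)$ and a sign $\sigma$, the *site* $(\ell,v)^\sigma$ is the set of elements $(e,3v)$ such that $\ell^\sigma\in e$. The elements of a site are pairwise adjacent.

By Lemma 8, elements of different sites are adjacent only in the pairs
$$(h^+a,k),\ (h^-a,k)\qquad\text{and}\qquad(a's^+,k),\ (a's^-,k).$$
For these pairs the common vector is fixed by $\iota$. Let $G$ be the adjacency graph on $Y'$, with these adjacencies removed.

**Lemma 19.** *The sites $(s,v_n)^+$ and $(h,v)^\sigma$ are connected in $G$ if and only if $n\in\mathbf K$, $v=v_n$ and $\sigma=+$. In that case, they are connected by a walk whose elements contain no vertex of sign $-$.*

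*Proof.* The elements of $Y'$ outside the sites lie on the inner edges of rules. Using Lemma 8, we list the components that they form next to sites with $v_0=1$.

*Increments.* Let $\delta=(\ell,\mathsf{inc}_i,\ell')$, with inner edges $e_1,e_2,e_3$ of sign $\sigma$, and let $k=3v$. The elements
$$(e_1,k),\ (e_1,k+\mathbf 1_i),\ (e_2,k+\mathbf 1_i),\ (e_2,k+2\cdot\mathbf 1_i),\ (e_3,k+2\cdot\mathbf 1_i),\ (e_3,k+3\cdot\mathbf 1_i)$$
form a component. It touches only the sites $(\ell,v)^\sigma$ and $(\ell',v+\mathbf 1_i)^\sigma$. The remaining elements are the $(e_3,3v)$ with $v_i=0$, and each is adjacent to a single site and to nothing else.

*Decrements.* These are increments read backwards.

*Zero tests.* Let $\delta=(\ell,\mathsf{zero}_i,\ell')$, with the same notation. If $v_i=0$, then $k-\mathbf 1_i\notin\mathbb N^{d+1}$, so
$$(e_1,k),\ (e_1,k-\mathbf 1_0),\ (e_2,k-\mathbf 1_0),\ (e_3,k-\mathbf 1_0),\ (e_3,k)$$
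is a component. It touches only $(\ell,v)^\sigma$ and $(\ell',v)^\sigma$. If $v_i>0$, the wires have been removed, and each of $(e_1,k)$ and $(e_3,k)$ is adjacent to a single site and to nothing else.

Hence two sites with $v_0=1$ are joined by a component exactly when they have the same sign and their configurations are related by a move of the machine. Such a component contains only vertices of that sign, and no component changes $v_0$.

The machine is deterministic and no rule leaves $h$. So the property "the run from this configuration halts in $(h,v)$" is preserved by moves in both directions. Therefore $(s,v_n)$ and $(h,v)$ are connected by undirected moves exactly when the run from $(s,v_n)$ halts in $(h,v)$. By the choice of the machine, this means $n\in\mathbf K$ and $v=v_n$. ∎

**Proof of Proposition 12.** Consider an honest path of positive length from $m_n$ to $H_n$. The guard does not move, so the path is a sequence of steps $z_0,\dots,z_l$, with remainders $y_1,\dots,y_l$.

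*Steps on the hub.* The elements $(aa',k)$ are fixed by $\iota$, so the path does not visit them. Hence a step whose remainder is on the hub does not involve $\mathsf{ext}$. It is $h^\sigma\to o^\sigma$ or $o^\sigma\to s^\sigma$.

We have $z_1=a+a'+s^++\langle3v_n\rangle$, which is not in $H_n$. The second step cannot be $s^+\to\mathsf{ext}$, and $as^+$ is not an edge. So $y_2=(a's^+,3v_n)$, which lies in the site $(s,v_n)^+$.

The vectors $x_n^\pm$ belong to one star only, so $y_l$ is on the hub. Let $j\ge3$ be the first index after 1 such that $y_j$ is on the hub, say $y_j=(aa',3v)$. The vector $z_{j-1}$ also lies in the star of $y_{j-1}$, so it marks three vertices by Lemma 8. Therefore step $j$ is $h^\sigma\to o^\sigma$ for some $\sigma$. It follows that $y_{j-1}=(h^\sigma a,3v)$, which lies in the site $(h,v)^\sigma$.

*Steps in wires.* Among steps $2,\dots,j-1$, take a maximal block of consecutive steps whose remainders lie in wires. By Lemma 10, the block starts and finishes at ends of wires. Each time it leaves an end, it enters the interior of a wire, and stays there until it reaches an end of that wire. As there is no crossing, this is the end that it left. So the block finishes at the vector where it started, and we may delete it.

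After these deletions, consecutive remainders are equal or adjacent, and their stars share a vector of the path, which is not fixed by $\iota$. They therefore form a walk in $G$ from $y_2$ to $y_{j-1}$. By Lemma 19, $n\in\mathbf K$, $v=v_n$ and $\sigma=+$. Hence $z_j=x_n^+$.

So the first return to $H_n$ occurs at $m_n$. The rest of the path is again honest, and by induction the path ends at $m_n$.

*Existence.* Suppose that $n\in\mathbf K$, and take a walk from $(a's^+,3v_n)$ to $(h^+a,3v_n)$ as in Lemma 19. In the star of $y$, one can go from $y+p$ to $y+q$ by steps of remainder $y$, sending the extra token from $p$ to $\mathsf{ext}$ and then to $q$. If neither $p$ nor $q$ has sign $-$, no queue of sign $-$ is used.

Passing through the common vectors of successive stars, we obtain a sequence of steps from $(aa',3v_n)+s^+$ to $(aa',3v_n)+h^+$. We put the step $o^+\to s^+$ before it and the step $h^+\to o^+$ after it.

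Every vector of the resulting path marks a queue of sign $+$ and none of sign $-$, so it is not fixed by $\iota$. No remainder lies in a wire, so there is no crossing. The path is honest. ∎

## B Proofs of Section 4

### B.1 Cancelling the faults

**Proof of Proposition 13.** Let $w=(u_0,\dots,u_l)$ be a faulty path from $m$ to $H_n$, and let $j$ be the index of its first fault. We define a path $w^*$ according to the first of (F1), (F2), (F3) that holds at $j$.

*Cases (F1) and (F2).* The marking $u_j$ is fixed by $\omega$ in the first case, and by $\iota$ in the second. We apply this symmetry to $u_j,\dots,u_l$. The prefix up to $u_j$ is unchanged, so $w^*$ has the same first fault and $w^{**}=w$. All rates are preserved.

*Case (F3).* Up to index $j$, the path consists of steps. Let $u_{j_0},\dots,u_j$ be the crossing. It is unique: distinct wires are disjoint, so by Lemma 10 the vector $u_{j-1}$ is interior to only one wire $W$, and $j_0$ is the last index before $j$ at which the path is not interior to $W$.

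Let $W$ have parameters $\delta,i,v,\sigma,\sigma'$. Suppose first that the crossing starts at $(\delta_1^\sigma\delta_2^\sigma,3v)$. Let $\alpha$ be the permutation of $C$ given by
$$\delta_3^+\leftrightarrow\delta_3^-,\qquad\delta_4^+\leftrightarrow\delta_4^-,\qquad c_{0,3}\leftrightarrow c_{i,3},$$
and consider the affine involution
$$A(z)=\langle3v\rangle+\alpha\big(z-\langle3v\rangle\big).$$

We have $\langle3v-\mathbf 1_0\rangle=\langle3v\rangle-c_{0,3}$ and $\langle3v-\mathbf 1_i\rangle=\langle3v\rangle-c_{i,3}$. So $A$ maps $W$ onto the wire $W^*$ with signs $\sigma,-\sigma'$. It fixes $u_{j_0}$ and maps $u_j$ to $\iota u_j$.

The queues moved by $\alpha$ have only the transitions $\mathsf{ext}\xrightarrow{1}q\xrightarrow{2}\mathsf{ext}$, so $\alpha$ preserves the routing of layer 3 and its rates. Since $A(y+p)=A(y)+\alpha p$, the map $A$ induces a rate-preserving bijection between the steps with remainder in $W$ and those with remainder in $W^*$.

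By Lemma 10, these steps include all those entering or leaving an interior vector. The guard adds 1 to every exit rate. Hence $A$ maps the crossing to a crossing of $W^*$, with the same transition rates and the same exit rates at interior vectors. We set
$$w^*=(u_0,\dots,u_{j_0},\ Au_{j_0+1},\dots,Au_{j-1},\ \iota u_j,\dots,\iota u_l).$$
From index $j$ onwards, rates are preserved because $\iota$ is a symmetry of $\mathcal N$.

If the crossing starts from the other end, we proceed in the same way, with $\alpha$ changing the signs of $\delta_1,\delta_2$ instead of $\delta_3,\delta_4$.

By Lemma 10, no fault occurs at an interior vector. So the first fault of $w^*$ is again at index $j$, and is of type (F3). Its crossing starts from the same end, and thus defines the same map $A$. Hence $w^{**}=w$.

In all cases, the indices of the visits to $H_n$ are preserved, because $H_n$ is invariant under $\iota$ and $\omega$ and contains no interior vector. The last marking of $w^*$ is the image of $u_l$ under $\iota$ or $\omega$, each of which exchanges $E_n$ and $F_n$. ∎

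### B.2 Undecidability

**Proof of Theorem 14.** The four markings of $H_n$ form one orbit under $\iota$ and $\omega$. They have exit rate 3 and a common steady-state probability $\pi_n$. As $\|x_n^+\|=3n+6$, Proposition 6 gives
$$\frac1{6\pi_n}=D\,2^{|C|+5}\,8^n=\kappa\,8^n.$$

*Item 1.* By (1) and symmetry, $\mathbb E_{m_n}[\rho_{H_n}]=1/(12\pi_n)$.

The paths from $m_n$ that stop at their first return to $H_n$ have total probability 1. The honest ones have probability $\eta_n$ and end in $E_n$, by Proposition 12. The others split equally between $E_n$ and $F_n$, by Proposition 13. So the first return is in $E_n$ with probability $(1+\eta_n)/2$.

The mean passage time $U$ to $F_n$ is finite. It is the same from both markings of $E_n$, because $\iota\omega$ preserves $F_n$. The strong Markov property gives
$$U=\frac1{12\pi_n}+\frac{1+\eta_n}{2}\,U,\qquad\text{that is,}\qquad U=\frac1{6\pi_n(1-\eta_n)}.$$

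*Item 2.* The honest paths of positive length from $m_n$ are the honest paths from $m_n'$, preceded by a step of probability $2/3$. So the honest paths from $m_n'$ that stop on reaching $H_n$ have total probability $\frac32\eta_n$, and they all end in $E_n$. The faulty ones split equally. The required probability is $\frac12(1+\frac32\eta_n)$.

*Item 3.* Rates are bounded, so the path followed during $[0,t]$ is almost surely finite. The probability that it equals a given path is positive, and depends only on the transition rates and exit rates along that path.

By Proposition 13, faulty paths cancel in the difference. By Proposition 12, what remains is the probability that the path is honest and ends at $m_n$. This is positive exactly when $n\in\mathbf K$.

*Item 4.* Let $\varphi(t)=\mathbb E_{m_n}[\chi(X_t)]$. As in item 3, $\varphi(t)$ is the probability that the path followed during $[0,t]$ is honest and ends at $m_n$.

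Such a path $w$ contributes $\Pr(w)/3$ to $\int_0^\infty\varphi$. These paths are exactly the concatenations of zero or more honest first returns, since no crossing contains $m_n$. Thus
$$\int_0^\infty\varphi(t)\,dt=\frac13\sum_{j\ge0}\eta_n^j=\frac1{3(1-\eta_n)}.$$
In the steady state, $\chi$ has mean zero, and by symmetry $\operatorname{Cov}(\chi(X_0),\chi(X_t))=4\pi_n\varphi(t)$. By monotone convergence,
$$\frac1T\operatorname{Var}\int_0^T\chi(X_t)\,dt=8\pi_n\int_0^T\Big(1-\frac tT\Big)\varphi(t)\,dt\ \longrightarrow\ \frac{8\pi_n}{3(1-\eta_n)},$$
which is the stated value.

In each item, the measure exceeds a rational number computable from $n$ exactly when $n\in\mathbf K$. ∎

**Proof of Corollary 15.** When layer 1 is empty, only steps can fire, so all reachable markings have the form $[z]$. The invariant measure $2^{-\|z\|}$ is summable, hence the chain is ergodic. The marking $[x_n^-]$ is reachable, since $x_n^+$ and $x_n^-$ lie in one star.

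The two markings of $H=\{[x_n^+],[x_n^-]\}$ are exchanged by $\iota$. They have exit rate 2 and a common steady-state probability $\pi'$. The proofs of Propositions 12 and 13 apply unchanged, with (F1) never occurring. So the first return to $H$ is at the starting marking with probability $(1+\eta')/2$, where $\eta'\ge0$, and $\eta'>0$ exactly when $n\in\mathbf K$.

By (1), the mean return time of $H$ is $1/(4\pi')$. As in item 1 above, the mean passage time is $1/(2\pi'(1-\eta'))$. The mean return time of $[x_n^+]$ is $1/(2\pi')$. ∎

### B.3 Approximation

**Proof of Proposition 16.** We may assume that $m\notin F$. Let $\mathcal W$ be the set of paths $w=(u_0,\dots,u_l)$ with $l\ge0$, $u_0\in F$ and $u_1,\dots,u_l\notin F$. Put
$$f(w)=\pi(u_0)\,\Lambda(u_0)\,\frac{\Pr(w)}{\Lambda(u_l)}.$$
By Theorem 2(3), $f(w)$ is a computable positive rational. A return time is a sum of holding times, so (1) says that $\sum_{w\in\mathcal W}f(w)=1$.

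By irreducibility, some path $w_0\in\mathcal W$ ends at $m$, and we can find one by enumeration. Let $u$ be its first marking, and let $c=\pi(u)\Lambda(u)\Pr(w_0)$. The sum of $f$ over the paths of $\mathcal W$ having $w_0$ as a prefix is $c\,\mathbb E_m[\tau_F]$.

Enumerate $\mathcal W$ until the accumulated sum of $f$ exceeds $1-c\varepsilon$. The paths not yet enumerated then contribute less than $c\varepsilon$. So the sum over the enumerated paths with prefix $w_0$, divided by $c$, is within $\varepsilon$ of $\mathbb E_m[\tau_F]$. ∎

### B.4 Closed nets

**Proof of Theorem 18.**

*Upper bound.* By Theorem 2(2), reachable markings have polynomially many bits, so reachability can be decided in polynomial space. The mean passage times form the unique solution of the linear system
$$U=0\text{ on }F,\qquad \mathbf QU=-1\text{ on }\mathcal R(m)\setminus F.$$
After clearing denominators, this is an integer system of exponential size, whose entries can be produced in polynomial space. Integer determinants can be computed in space polylogarithmic in the size of the matrix [2, 3]. By Cramer's rule, $U(m)$ can therefore be compared with $\theta$ in polynomial space.

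*Lower bound.* We reduce from *token jumping*, which is PSPACE-complete [13], a result building on [10]. An instance is a graph with vertex set $V$ and two distinct independent sets $I,I'$ of the same size $k$. The question is whether $I$ can be turned into $I'$ by replacing one vertex at a time, through independent sets of size $k$.

Let $\mathcal E$ consist of the edges of the graph and the singletons of $V$. For $e\in\mathcal E$ and $z\in\mathbb N^V$, write $z(e)=\sum_{q\in e}z(q)$. Layer 1 has places $r_e,\bar r_e$ for $e\in\mathcal E$. Layer 2 has places $V$, with bags
$$b_q=q+\sum_{e\not\ni q}r_e+\sum_{e\ni q}\bar r_e.$$
In each layer, there is a transition from every bag to every other one. Its rate is 1 in layer 2, and $\varepsilon$ in layer 1. The net is balanced, with $\mathsf{POT}_2=|\mathcal E|$, and its arcs have weight 1.

In this proof, let
$$[z]=z+\sum_{e\in\mathcal E}\big((2-z(e))\,r_e+z(e)\,\bar r_e\big).$$
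Fix $q_0\in V$, and put $m=[I+q_0]$ and $m'=[I'+q_0]$. Both markings have $2|\mathcal E|$ tokens in layer 1 and $k+1$ tokens in layer 2. By Theorem 2(1), $m$ is live and $m'$ is reachable. The generator is symmetric, so $\pi$ is uniform on a set of at most
$$M=(k+2)^{|V|}(2|\mathcal E|+1)^{2|\mathcal E|}$$
markings.

We have $[z]\ge b_p$ if and only if $z\ge p$ and $(z-p)(e)\le1$ for all $e\in\mathcal E$, that is, if and only if $z-p$ is an independent set. Firing $p\to q$ then gives $[z-p+q]$. Two distinct independent sets $y,y'$ of size $k$ satisfy $y+p=y'+q$ for some $p,q$ exactly when they differ by one replacement. Hence transitions of layer 2 alone lead from $m$ to $m'$ if and only if the instance is positive.

Suppose that the instance is positive. Then fewer than $M$ firings of layer 2 lead from $m$ to $m'$. For each such firing $u\to u'$, we have $\mathbf Q(u',u)\ge1$, and (1) gives
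$$M\ge\frac1{\pi(u')}=1+\sum_{u''\neq u'}\mathbf Q(u',u'')\,\mathbb E_{u''}[\tau_{\{u'\}}]\ge\mathbb E_u[\tau_{\{u'\}}].$$
Summing along the sequence, $\mathbb E_m[\tau_{\{m'\}}]\le M^2$.

Suppose that the instance is negative. Then a transition of layer 1 must fire before $m'$ is reached. These transitions have total rate at most $4|\mathcal E|^2\varepsilon$. Taking $\varepsilon=1/(4|\mathcal E|^2M^22^b)$ for an integer $b\ge1$, we obtain $\mathbb E_m[\tau_{\{m'\}}]\ge2^bM^2$.

With $b=1$ and $\theta=M^2$, this proves that the threshold problem is PSPACE-hard.

For approximation, let $\nu\ge2$ be the size of the instance. The description of the net has length $L\le b\,\nu^{O(1)}$. Given $\beta<1$, we take for $b$ a sufficiently large fixed power of $\nu$, so that $b>2L^\beta$. An approximation within a factor $2^{L^\beta}$ then separates the two cases. ∎
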